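# How Many Classes Does Local Dependence Create?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A traditional Latent Class Model (LCM) fitted to locally dependent items compensates with extra classes. We determine how many. The data come from a Domain Latent Class Model with $J$ items, a fixed number of classes, and arbitrary class-specific domains of bounded size. The sample size $n$ is polynomial in $J$. When $n\ll J\log J$, no extra classes appear. When $n\gg J\log J$ and far more than $\log J$ domains are dependent, BIC selects a number of classes of exact order $n/(J\log J)$. The same holds for the number of sizeable clusters under a Dirichlet process or a mixture of finite mixtures. If the classes are separated and their most dependent tables recur, we also find the leading constant, which is given by a Brascamp–Lieb constant of those tables. For binary pairs it has a closed form and holds up to an explicit lattice correction.

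*Keywords:* LCM, Local Dependence, Misspecification, BIC, Dirichlet Process, Hypercontractivity

## 1 Introduction

### 1.1 Problem Statement

A traditional LCM describes $J$ categorical items by a mixture of product distributions:
$$F(x)=\sum_{c=1}^C w_c\,q_c(x),\qquad q_c(x)=\prod_{j=1}^J q_{cj}(x_j).$$
If items remain dependent within a true class, this model can respond only by adding classes. Bowers and Culpepper (2024) introduced the Domain Latent Class Model (DLCM) to avoid this. Each class splits the items into independent groups, called domains, and each domain has an unrestricted probability table. In their three main applications a traditional LCM needed at least seven classes, where a DLCM needed three or four.

We ask how large this effect is in general. The answer is that the number of extracted classes is nearly proportional to the sample size. Informally, $C$ classes improve the log-likelihood by about $\gamma\log C$ per respondent, where $\gamma$ measures local dependence. If each class costs $\Lambda$, the best choice is $C=\gamma n/\Lambda$.

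A first-order estimate of the gain cannot justify this calculation. Doubling $C$ changes the criterion by a bounded amount per respondent, while the gain itself diverges. One has to control all fitted mixtures to within $O(1)$ per respondent to obtain the order of $C$, and to within $o(1)$ to obtain the constant.

### 1.2 Contribution to Past Work

Four lines of work bear on the question. The first models local dependence directly (Hagenaars, 1988; Bowers and Culpepper, 2024; Lee and Gu, 2026). Its theory concerns the corrected model. The cost of ignoring dependence is shown through examples and simulations.

The second studies mixtures in fixed dimension. Miller and Harrison (2014) prove that Dirichlet process mixtures do not recover the number of components. Cai, Campbell and Broderick (2021), the closest earlier result, prove that the posterior number of components diverges under misspecification. They give no rate. Their theorem also cannot apply to a fixed set of categorical items, because every distribution on those items is a finite LCM.

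The third fixes $n$ and lets the dimension grow. Chandra, Canale and Dunson (2023) give conditions under which the posterior then selects one cluster or $n$ singletons.

The fourth is information theoretic. The first-order trade-off between the size of a latent variable and the dependence it leaves unexplained is the relaxed form of Wyner's (1975) common information; see Gastpar and Sula (2020), and Austin (2020) for related decompositions. The constant $\beta$ below and its dual description are classical (Ahlswede and Gács, 1976; Carlen and Cordero-Erausquin, 2009).

This paper makes three contributions. First, it finds the threshold at which spurious classes appear and their exact order, with no separation or genericity assumption. Second, it finds the leading constant under further assumptions. Third, it shows that the required regularity holds for almost every table. To our knowledge, no growth rate for the class count under local dependence was previously known.

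Section 2 sets notation. Section 3 gives the order of the class count. Section 4 introduces the dependence constant, and Section 5 gives the sharp law. Section 6 concludes. Proofs are in the appendices.

## 2 Domain Notation

### 2.1 The Generating Model

Item $j$ has $Q_j\ge2$ levels. Responses $X_1,\dots,X_n$ are independent draws from a heterogeneous DLCM,
$$P=\sum_{k=1}^K\pi_kP_k,\qquad P_k=\bigotimes_d\theta_{kd}.$$
The domains $d$ may differ arbitrarily between classes. For a table $\theta$, let $\theta_j$ be its item margins and $\bar\theta$ their product. Define $\bar P_k$ likewise. We identify a product distribution with its vector of margins, so that $\|q-q'\|^2=\sum_j\|q_j-q_j'\|_2^2$.

**Assumption 1.** As $J\to\infty$, the number $K$, the weights $\pi_k>0$ and a constant $\varepsilon>0$ are fixed. Every table entry is at least $\varepsilon$, and $J\le n\le J^{1/\varepsilon}$.

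In particular, each domain has at most $1/\varepsilon$ patterns.

### 2.2 Counting Classes

Let $p=1+\sum_j(Q_j-1)$ be the number of parameters per class. We treat two counts $\hat C$ together.

*BIC.* Put $\Lambda=\frac p2\log n$. The count $\hat C$ maximizes $\max_F\sum_i\log F(X_i)-\Lambda C$ over all $C\ge1$, where $F$ ranges over LCMs with $C$ classes.

*Bayes.* Put $\Lambda=\frac p2\log J$. Within each cluster, the item probabilities have independent symmetric Dirichlet priors with a fixed parameter. The partition of respondents has an exchangeable prior satisfying, for some constant $A$,
$$\Pi(I_1,\dots,I_C)\ge n^{-AC}\prod_c(|I_c|/n)^{|I_c|}.\tag{1}$$
The count $\hat C$ is the number of clusters with more than $J/\log^2J$ members in a posterior draw.

Since $\prod_c|I_c|!/n!\ge\prod_c(|I_c|/n)^{|I_c|}$, condition (1) holds for the Dirichlet process model of Dunson and Xing (2009). It also holds for mixtures of finite mixtures with a geometric or Poisson prior on the number of components (Miller and Harrison, 2018).

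In both cases set
$$N=n/\Lambda\asymp n/(J\log J).$$
"With high probability" (w.h.p.) means with probability tending to one over the data and, in the Bayesian case, the posterior draw.

## 3 Order of the Class Count

Call a domain *dependent* if its table $\theta$ is at total variation distance at least $\varepsilon$ from $\bar\theta$.

**Theorem 1 (Order).** Under Assumption 1 there is a constant $A$ such that the following hold w.h.p. for either count.

1. $\hat C\le A(1+N)$. If $N\to0$, then $\hat C\le K$.
2. Suppose $N\to\infty$, and in some class the number of dependent domains divided by $\log J$ tends to infinity. Then $N/A\le\hat C\le AN$.

The hypothesis in part 2 is mild. If there are only $o(\log J)$ domains with more than one item, then $P$ is itself an LCM with $J^{o(1)}$ classes.

The upper bound rests on a compression lemma. Any mixture of many products can be replaced by one with a small fraction as many classes, at a bounded loss per respondent. See Appendices A and B.

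## 4 The Dependence Constant

Let $D$ denote Kullback–Leibler divergence.

**Definition 1.** For a positive table $\theta$, let
$$\beta(\theta)=\sup_{\nu\ne\theta}\frac{\sum_jD(\nu_j\|\theta_j)}{D(\nu\|\theta)},\qquad
\beta_0(\theta)=\max_\xi\frac{E_\theta(\sum_j\xi_j)^2}{\sum_jE_\theta\xi_j^2}.\tag{2}$$
Here $\nu$ is a distribution on the same patterns, and $\xi_j$ is a centered function of item $j$.

For a product distribution $q$ on the domain, put $h_q=\log(q/\bar\theta)$. For $\alpha>0$, the Gibbs variational principle gives
$$\log E_\theta e^{\alpha h_q}=\max_\nu\Big\{\alpha\sum_jD(\nu_j\|\theta_j)-D(\nu\|\theta)-\alpha\sum_jD(\nu_j\|q_j)\Big\}.\tag{3}$$
With $\xi_j=q_j/\theta_j-1$, Taylor expansion gives
$$E_\theta e^{\alpha h_q}=1-\frac\alpha2\Big[\sum_jE\xi_j^2-\alpha E\big(\textstyle\sum_j\xi_j\big)^2\Big]+O(\|q-\bar\theta\|^3).\tag{4}$$
Thus $E_\theta e^{\alpha h_q}\le1$ for all $q$ exactly when $\alpha\le1/\beta$, and $1\le\beta_0\le\beta$.

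From now on write $\alpha=1/\beta$ and $\gamma=\beta-1$. If $\nu^*$ attains the supremum in (2), let $q^*$ be the product of its margins and let $h^*=h_{q^*}$. By (3), $\nu^*=\theta e^{\alpha h^*}$. When $\alpha<1$, every maximizer of $E_\theta e^{\alpha h_q}$ is strictly positive, because moving mass $\delta$ to an empty level gains order $\delta^\alpha$ and loses $O(\delta)$.

**Definition 2.** A positive table on two binary items is *regular* if its levels can be labelled so that $\theta_{00}\theta_{11}>\theta_{01}\theta_{10}$ and $\theta_{00}\ne\theta_{11}$. Any other positive table on at least two items is *regular* if:

- **(R1)** $\beta_0<\beta$, and exactly one $\nu^*$ attains the supremum in (2);
- **(R2)** $h^*$ is one-to-one on patterns, and the differences of its values lie in no lattice $b\mathbb Z$.

**Theorem 2 (Regular tables).** For any number of items $\ge2$ and any numbers of levels, almost every table is regular. A regular binary pair satisfies (R1), with
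$$\beta=\frac{b}{|\log(\theta_{11}/\theta_{00})|},\qquad h^*(x)=\pm b\,(x_1+x_2-1),$$
where $b=|\operatorname{logit}\theta_1(1)+\operatorname{logit}\theta_2(1)|$.

The proof is in Appendix D. Binary pairs are therefore always lattice. For a regular binary pair define the correction
$$\kappa=2\sum_{m\ge1}\left|\frac{\Gamma(2\pi im/b-\alpha)}{\Gamma(-\alpha)}\right|,$$
and for every other regular table put $\kappa=0$.

## 5 The Sharp Class Count

**Assumption 2.** For $k\ne k'$, $\|\bar P_k-\bar P_{k'}\|^2/\log J\to\infty$. In addition, for each class $k$:

- its tables lie in a fixed compact set $\Theta_k$ of positive tables, on which $\beta$ has a unique maximizer $\theta_k^*$;
- $\theta_k^*$ is regular, with $\kappa_k<1$;
- at least $J^\varepsilon$ of its tables are within $J^{-\varepsilon}$ of $\theta_k^*$.

Write $\beta_k=\beta(\theta_k^*)$, $\gamma_k=\beta_k-1$, and
$$\bar\gamma=\sum_k\pi_k\gamma_k,\qquad\tau=\sum_k\pi_k\beta_k\log\frac{1+\kappa_k}{1-\kappa_k}.$$

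**Theorem 3 (Leading constant).** Suppose Assumptions 1 and 2 hold and $N\to\infty$. For either count, $z=\hat C/(\bar\gamma N)$ satisfies w.h.p.
$$z-1-\log z\le\tau/\bar\gamma+o(1).$$
In particular, if no $\theta_k^*$ is a binary pair, then
$$\hat C_{\rm BIC}=(2\bar\gamma+o_P(1))\frac{n}{p\log n},\qquad
\hat C_{\rm Bayes}=(2\bar\gamma+o_P(1))\frac{n}{p\log J}.$$

The proof is in Appendix C. The classes used there to attain the constant are drawn without looking at the sample. Each alters a true class on $O(\log N)$ randomly selected domains. The main step shows that, apart from the lattice correction, no arrangement of classes does asymptotically better.

**Example 1.** Bowers and Culpepper simulate from the table $(\theta_{00},\theta_{01},\theta_{10},\theta_{11})=(.30,.05,.05,.60)$. It has $b\approx1.238$, $\beta\approx1.786$ and $\kappa\approx9\times10^{-5}$. Take a single true class consisting of $J/2$ such pairs. Asymptotically, BIC selects between $1.52$ and $1.62$ times $n/(J\log n)$ classes. $\triangle$

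**Example 2.** A binary pair with correlation $\rho$ has $\beta_0=1+|\rho|$, so $\gamma\ge|\rho|$. The leading constant is therefore at least of first order in a weak correlation, although the mutual information of the pair is of second order. $\triangle$

## 6 Conclusion

Under widespread local dependence, the class count of a traditional LCM is governed by the sample size. In the sharp regime, the posterior adds one sizeable cluster for every $p\log J/(2\bar\gamma)$ respondents. This happens even when the population has a single class, and it quantifies the case for modeling domains.

The results are asymptotic, and they do not cover structural zeros or count very small Bayesian clusters. For binary pairs we bound the leading constant within an explicit interval, but do not show that a limit exists.

## Appendix A: From Samples to Populations

Condition on the true labels $k_i$, with class sizes $n_k$ satisfying $n_k/n\to\pi_k$. The letters $A$ and $a$ denote large and small positive constants, which may change between lines. Let $E_k$ be expectation under $P_k$, let $q_0$ be the uniform distribution, and put
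$$R_\lambda(F,F')=\frac1\lambda\sum_k\frac{n_k}n\log E_k(F/F')^\lambda.$$

**Lemma 1 (Selection).** Fix $\lambda,\eta>0$. W.h.p. there are products $q_c$ and a probability vector $(w_0,\dots,w_{\hat C})$ such that
$$F=\sum_{c=1}^{\hat C}w_cq_c+w_0\Big(q_0+\sum_k\bar P_k\Big)$$
has the following property. Every strictly positive LCM $F'$ with $C'\le n^2$ classes satisfies
$$(1-\eta)\hat C\le(1+\eta)C'+N\big(R_\lambda(F,F')+\eta\big).\tag{5}$$

*Proof.* Write $\mathcal L(F)=\sum_i\log F(X_i)$.

*Step 1: a small family of candidates.* Give the respondents weights in $[0,1]$ with total $s>0$, and put $t=\lceil s\rceil$. Let $\hat q$ be the vector of weighted item frequencies, and $\bar q$ the same weighted average of the margin vectors $\bar P_{k_i}$. W.h.p., simultaneously for all weights,
$$t\|\hat q-\bar q\|^2\le A(J+t\log n).\tag{6}$$
Indeed, domains are independent and of bounded size. So every unit projection of a respondent's centered vector of level indicators is sub-Gaussian with bounded parameter. Take a union bound over a net of $e^{O(J)}$ directions and over subsets of respondents. The sum of these vectors over any set of at most $t$ respondents then has squared norm at most $At(J+t\log n)$. Weight vectors are convex combinations of indicators of such sets. This proves (6) for $s\ge1$, and it is trivial otherwise.

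Round $\hat q$ by setting $y_{jl}=\sqrt{t\hat q_j(l)}$, $\tilde y_{jl}=\lfloor y_{jl}\rfloor+1$ and $\tilde q_j(l)\propto\tilde y_{jl}^2$. Since $\log(\tilde y/y)\ge(\tilde y-y)/\tilde y$,
$$tD(\hat q_j\|\tilde q_j)\le\sum_l\big[\tilde y_{jl}^2-y_{jl}^2-2y_{jl}^2\log(\tilde y_{jl}/y_{jl})\big]\le3Q_j.\tag{7}$$
By (6) and $\bar q_j(l)\ge\varepsilon$, the integer vector $\tilde y$ is within squared distance $O(J+t\log n)$ of $\sqrt{t\bar q}$. Rounding the $K$ mixing proportions in $\bar q$ to multiples of $1/n$ leaves $n^{O(1)}$ possible centers. Counting integer points in balls shows that $\tilde q$ belongs to a deterministic set $\mathcal Q_t$ with
$$\log|\mathcal Q_t|\le AJ\log(2+t\log n/J).$$

A *list* of length $C\le n$ is a sequence $(t_c,q_c)_{c\le C}$ of positive integers $t_c$ and products $q_c\in\mathcal Q_{t_c}$, with $\sum t_c\le2n$. By concavity, the logarithm of the number of lists of length $C$ is at most
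$$ACJ\log\Big(2+\frac{n\log n}{CJ}\Big)=o(n+\Lambda C),\tag{8}$$
uniformly in $C$. To see the last estimate, separate the cases $CJ\ge n/\log^2n$ and $CJ<n/\log^2n$.

Each list defines a function $F$ as in the lemma. For BIC take $w_c\propto t_c$ and $w_0=0$. For Bayes use only lists with $t_0=n-\sum_{c\ge1}t_c\ge0$, including the empty list, and take $w_c=t_c/n$.

*Step 2: comparison.* Call a list *bad* if (5), with its length $C$ in place of $\hat C$, fails for some $F'$. Fix one such $F'$ for each bad list. Markov's inequality gives
$$\Pr\{\mathcal L(F)-\mathcal L(F')>nR_\lambda(F,F')+x\}\le e^{-\lambda x}.$$
Take $x=\eta(n+\Lambda C)/2$ and use (8). W.h.p. every bad list satisfies
$$\mathcal L(F)-\Lambda C\le\mathcal L(F')-(1+\eta)\Lambda C'-\tfrac\eta2(n+\Lambda C).\tag{9}$$

*Step 3: BIC.* Let $r_{ic}$ be the class membership probabilities under the selected fit. Its log-likelihood equals $\sum_{i,c}r_{ic}\log(w_cq_c(X_i)/r_{ic})$. Keep $r$ fixed. Replacing the weights and products by their $r$-weighted frequencies cannot decrease this sum. Rounding them to a list decreases it by $O(\hat CJ)$, by (7). By Jensen's inequality, the resulting sum is at most $\mathcal L(F)$ for that list. If the list were bad, (9) would give $F'$ a better BIC value than the selected fit.

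*Step 4: Bayes.* Let $\mathsf m(I)$ be the marginal likelihood of a cluster $I$ with $s$ members and item frequencies $\hat q$. On the event (6),
$$\log\mathsf m(I)=\sum_{i\in I}\log\hat q(X_i)-\tfrac p2\log s+O(J).\tag{10}$$
This is Stirling's formula. Its error is $O(1)$ for each item whose frequencies all exceed $\varepsilon/2$, and $O(\log(s+1))$ for each of the other $O(J/s+\log n)$ items.

Let $Z$ be the posterior normalizing constant. Expand $e^{\mathcal L(F')}$ as a sum over class labels, and bound each term using (1) and (10). A partition arises from at most $C'^{C'}$ labelings. Therefore
$$\log Z\ge\mathcal L(F')-\tfrac p2C'\log(1+n/C')-O(C'J)\ge\mathcal L(F')-\Lambda C'-o(n+\Lambda C').\tag{11}$$
The last step uses the same two cases as (8).

Next we show that, w.h.p.,
$$\mathsf m(I)\le\prod_{i\in I}\bar P_{k_i}(X_i)\quad\text{whenever }2\le|I|\le J/\log^2J.\tag{12}$$
The ratio of the two sides is a product $\prod_jf_j$ over items. The mean $Ef_j^{1/2}$ is the Hellinger affinity between a Dirichlet–multinomial sequence and an independent sequence. It is at most $1-a$, because the first two terms of the former already have a fixed non-product law.

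Finner's (1992) inequality states that $E\prod_jg_j^\varepsilon\le\prod_j(Eg_j)^\varepsilon$ for nonnegative functions of independent variables, provided each variable enters at most $1/\varepsilon$ of them. Apply it with the respondents' domain patterns as variables and $g_j=f_j^{1/2}$. Then (12) fails for a given $I$ with probability at most $e^{-aJ}$, and there are only $e^{o(J)}$ such sets.

Singletons have $\mathsf m(\{i\})=q_0(X_i)$. So the small clusters together contribute at most $\prod_i(q_0+\sum_k\bar P_k)(X_i)$, the product being over their members.

Attach to each partition the list of sizes and rounded frequencies of its large clusters. By exchangeability, the prior probability that the large clusters are exactly $I_1,\dots,I_C$ is at most
$$\frac{C!\prod_{c\ge0}t_c!}{n!}\le n^{O(C+1)}\prod_{c\ge0}(t_c/n)^{t_c}.$$
Sum over assignments of respondents to $\{0,\dots,C\}$, using (7) and (10). The partitions with a given list have total unnormalized posterior weight at most
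$$\exp\{\mathcal L(F)-\Lambda C+o(n+\Lambda C)\}.$$
By (9) and (11), a bad list has posterior probability at most $e^{-\eta(n+\Lambda C)/3}$. By (8), these probabilities sum to $o(1)$. $\square$

## Appendix B: Order of the Class Count

Fix one true class and omit $k$. For a product $q$, write $\ell=\log(q/\bar P)=\sum_dh_d$. Let $v_d=\|q_d-\bar\theta_d\|^2$ and $V=\sum_dv_d$. Since $h_d$ may be $-\infty$, we also use
$$\tilde h_d=2\sum_{j\in d}\Big(\sqrt{q_j(x_j)/\theta_{dj}(x_j)}-1\Big)\ge h_d,\qquad\tilde\ell=\sum_d\tilde h_d.$$
We have $|\tilde h_d|\le A\sqrt{v_d}$ and $E\tilde h_d\le-v_d/4$. Hoeffding's lemma gives constants $A_0$ and $\lambda_0\le1$ with
$$Ee^{2\tilde h_d}\le e^{A_0v_d},\qquad Ee^{\lambda\tilde h_d}\le e^{-\lambda v_d/8}\quad(0<\lambda\le\lambda_0).\tag{13}$$
A subscript $B$ restricts a sum over domains to the set $B$.

**Lemma 2 (Compression).** For every $\zeta>0$ there are $\lambda,A>0$, depending only on $\zeta$ and $\varepsilon$, with the following property. For every LCM $F$ with $C$ classes, some strictly positive LCM $F'$ has at most $\zeta C+A$ classes and satisfies $E(F/F')^\lambda\le A$.

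*Proof.* For bounded $C$ take $F'=(F+\bar P)/2$. Otherwise put $L=\log C$ and $S=F/\bar P=\sum_cw_ce^{\ell_c}$. We construct $F'$ at random. Let $\delta=\min\{1/(2A_0),\lambda_0/8\}$ and $A_1=A_0/\delta$.

*Step 1: reduction to one scale.* The classes with $V_c>L/\delta$ contribute to $S$ a term whose $\lambda_0$-th moment is at most $1$, by (13).

The classes with $V_c<\delta L$ have $Ee^{2\ell_c}\le\sqrt C$. Following Maurey's sampling argument, draw $\lceil\sqrt C\rceil$ indices independently from $w$. Let $S_0$ be the average of $e^{\ell_c}1\{V_c<\delta L\}$ over these indices. It approximates the contribution of these classes with mean squared error at most $1$.

Call a remaining class *good at $x$* if $0\le\tilde\ell_c(x)\le A_1L$. Let $S_g(x)$ be the contribution of the good classes. Terms with $\tilde\ell_c<0$ total at most $1$. Terms with $\tilde\ell_c>A_1L$ have total mean at most $1$, by (13). Hence
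$$S\le S_g+S_0+S_{\rm rem},\qquad ES_{\rm rem}^{\lambda_0}\le4.\tag{14}$$

*Step 2: discarding domains.* Fix an integer $1\le u\le L$. Put each domain in $B$ independently with probability $u/L$. Say that a remaining class *passes at $x$* if
$$-a_0u\le\tilde\ell_{c,B}(x)\le(A_1+1)u.$$
For suitable constants $a_0,a_1>0$, two estimates hold.

- A class passes at $X\sim P$ with probability at most $e^{-a_1u}$, over both $B$ and $X$. Indeed, (13) and $V_c\ge\delta L$ give $Ee^{\lambda_0\tilde\ell_{c,B}}\le e^{-au}$, and we take $a_0$ small.
- If a class is good at a fixed $x$, it fails to pass there with probability at most $2e^{-a_1u}$. Indeed, $\tilde\ell_{c,B}(x)$ is a sum of bounded independent terms, with mean in $[0,A_1u]$ and variance $O(u)$. Bernstein's inequality applies.

Draw $m=\lceil e^{a_1u/2}\rceil$ independent responses to the domains in $B$. Keep the classes that pass at one or more of them, and put
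$$S_u(x)=\sum_{c\text{ kept}}w_ce^{\ell_{c,B^c}(x)}.$$
The expected number kept is at most $2Ce^{-a_1u/2}$.

Take a fresh $X\sim P$. Form $X^1,\dots,X^m$ by replacing its $B$-part with the $m$ drawn responses. Given $B$, the vectors $X,X^1,\dots,X^m$ are exchangeable and each has law $P$. So $S_g(X)$ exceeds every $S_g(X^i)$ with probability at most $1/(m+1)$.

Each $X^i$ is also independent of $B$. By the second estimate and Markov's inequality, passing classes carry at least half of $S_g(X^i)$, except with probability $4e^{-a_1u}$. Those classes are kept, and they satisfy $\ell_c(X^i)\le(A_1+1)u+\ell_{c,B^c}(X)$. Consequently
$$\Pr\{S_g(X)>2e^{(A_1+1)u}S_u(X)\}\le9e^{-a_1u/2}.\tag{15}$$

*Step 3: combining the levels.* Put $S'=1+S_0+\sum_{u_0\le u\le L}e^{-u}S_u$. The function $\bar PS'$ is a nonnegative combination of products with total mass in $[1,3]$. Normalize it to get $F'$. For a large constant $u_0$ and large $C$, its expected number of classes is at most $\zeta C/3$.

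By (15) and the deterministic bound $S_g\le e^{A_1L}$, the variable $\log(S_g/S')$ has an exponential upper tail with uniform constants. Together with (14), this gives $E(S/S')^\lambda\le A$ for small $\lambda$, averaged over the construction. By Markov's inequality, some realization meets both requirements. $\square$

**Lemma 3 (Splitting).** Suppose the number of dependent domains divided by $\log J$ tends to infinity. For each $\zeta>0$ there is $A$ such that the following holds for large $J$. For every LCM $F$ with $C\le2n$ classes, some strictly positive LCM $F'$ has at most $AC$ classes and satisfies $F/F'\le3$ and $E(F/F')\le\zeta$.

*Proof.* Let $B$ be a uniformly random set of $m$ dependent domains, where $m$ is a large constant. Put
$$F^B(x)=F(x_{B^c})P(x_B),\qquad F'=(F+\bar P+F^B)/3.$$
The mixture $F^B$ needs at most $\varepsilon^{-m}C$ classes.

Write $F=F_1+F_2$, where $F_2$ collects the classes with $V_c>(16/\lambda_0)\log n$. By (13), $F_2/\bar P\to0$ in probability. For each class in $F_1$, the mean of $\sum_{d\in B}v_{cd}$ is $o(1)$. So with probability $1-o(1)$ that class has $q_c(x_B)\le2\bar P(x_B)$ for all $x_B$. For each $x$, such classes carry at least half of $F_1(x)$ with probability $1-o(1)$, and then
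$$F_1(x)\le4F^B(x)\,\bar P(x_B)/P(x_B).$$
Finally, $E\sqrt{\bar P(X_B)/P(X_B)}\le(1-\varepsilon^2)^{m/2}$. The bounded variable $F/F'$ therefore has mean below $\zeta$ for large $m$ and $J$. Fix a set $B$ achieving this. $\square$

*Proof of Theorem 1.* The function $F$ in Lemma 1 has at most $\hat C+K+1$ terms and total mass in $[1,K+1]$. We apply Lemmas 2 and 3 after normalizing it.

Apply Lemma 2 to each true class with $\zeta=1/(4K)$, and average the resulting models. This gives $C'\le\hat C/4+A$ and $R_\lambda(F,F')\le A$. Inequality (5) with $\eta=1/4$ yields $\hat C\le A(1+N)$.

If $N\to0$, take $F'=K^{-1}\sum_k\bar P_k$. Since $\hat C$ is bounded, (13) gives $R_{\lambda_0}(F,F')\le A$. Thus $(1-\eta)\hat C\le(1+\eta)K+o(1)$, and small $\eta$ gives $\hat C\le K$.

For part 2, apply Lemma 3 to the class $k$ in question. Then $R_1(F,F')\le\log(3K+3)+(n_k/n)\log\zeta\le-2$ for small $\zeta$. Inequality (5) gives $N\le A(\hat C+K+1)$. $\square$

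## Appendix C: The Sharp Class Count

Again fix a class, and let $\alpha,\beta,\gamma,\kappa$ belong to $\theta^*$. Let $\mu=\beta D(\nu^*\|\theta^*)>0$ and $\sigma^2>0$ be the mean and variance of $h^*$ under $\nu^*$.

The function $g(v)=e^{-\alpha v}(1-\exp(-e^v))$ is at most $1$ and decays exponentially in both directions. Its Fourier transform is $\hat g(\omega)=-\Gamma(i\omega-\alpha)$. Define
$$\Phi_q(t)=E\big[1-\exp(-e^{\ell-t})\big],\qquad\psi(t)=\hat g(0)\sqrt{\frac{\mu}{2\pi\sigma^2t}}\;e^{-\alpha t}.$$

### C.1 One Fitted Class

Put $\Delta_d=-\log Ee^{\alpha h_d}\ge0$ and $\Delta=\sum_d\Delta_d$. The *tilted law*, proportional to $Pe^{\alpha\ell}$, keeps the domains independent. Writing $\tilde E$ for its expectation,
$$\Phi_q(t)=e^{-\Delta-\alpha t}\,\tilde Eg(\ell-t).\tag{16}$$

Fix a small neighborhood $\mathcal U$ of $(\theta^*,q^*)$. Call domain $d$ *active* for $q$ if $(\theta_d,q_d)\in\mathcal U$, and let $r$ be the number of active domains. For inactive domains,
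$$v_d+|\tilde Eh_d|+\tilde Eh_d^2\le A_{\mathcal U}\Delta_d.\tag{17}$$
To prove this, note from (3) and Assumption 2 that $\Delta_d$ vanishes only at $(\theta^*,q^*)$ and where $q_d=\bar\theta_d$. Also $\beta_0$ is continuous and $\alpha\beta_0<1$ throughout $\Theta$. Expansion (4) and compactness give $v_d\le A_{\mathcal U}\Delta_d$. The two moments are $O(v_d)$, by Taylor expansion for small $v_d$ and by boundedness otherwise.

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961) in the following form. If $r'$ terms of an independent sum each have two atoms of mass at least $a$ at distance at least $a$, then any unit interval has probability $O((1+r')^{-1/2})$. Apply this under the tilted law. Any partial sum $U$ of the $h_d$ containing $r'$ active domains satisfies
$$\Pr\{U\in[v,v+1]\}\le A(1+r')^{-1/2}e^{-\alpha v}\qquad(v\in\mathbb R).\tag{18}$$

**Lemma 4.** As $t\to\infty$, uniformly in $q$ and $J$,
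$$\Phi_q(t)\le\big((1+\kappa)e^{-\Delta}+o(1)\big)\psi(t).$$
For fixed small $\mathcal U$, also $\Phi_q(t)=o(\psi(t))$ uniformly over $q$ with $r<t/(2\mu)$.

*Proof.* If $\Delta\ge\log t$, both claims follow from (16). Assume $\Delta<\log t$. Fix $\eta\in(0,1/4)$ and take $\mathcal U$ so small that active domains have tilted mean at most $(1+\eta)\mu$.

Suppose $r<(1-2\eta)t/\mu$. By (17), $\ell$ has tilted mean at most $(1-\eta)t+O(\log t)$ and tilted variance $O(t)$. Chebyshev's inequality gives $\tilde Eg(\ell-t)=O(1/t)$, so $\Phi_q(t)=o(\psi(t))$.

Otherwise, let $\varphi_d$ be the tilted characteristic function of $h_d$. Fourier inversion and the arithmetic–geometric mean inequality give
$$\tilde Eg(\ell-t)\le\max_{d\text{ active}}\frac1{2\pi}\int|\hat g|\,|\varphi_d|^r.$$
Two separated atoms give $|\varphi_d(\omega)|^2\le1-a(1-\cos\omega y)$ for some $y\in[a,A]$. So $|\varphi_d|^r$ has integral $O(r^{-1/2})$ over every unit interval. Since $\hat g$ decays exponentially, the complement of a large compact interval contributes at most $\eta r^{-1/2}$.

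On that compact interval, $\varphi_d$ converges with two derivatives to the characteristic function $\varphi^*$ of $h^*$ under $\nu^*$, as $\mathcal U$ shrinks. The set $\Omega=\{|\varphi^*|=1\}$ is $(2\pi/b)\mathbb Z$ for a binary pair and $\{0\}$ otherwise. Away from $\Omega$ the contribution is exponentially small in $r$.

Near each point of $\Omega$, the function $\log|\varphi_d|$ is nonpositive with second derivative at most $-(1-\eta)\sigma^2$. It therefore lies below a parabola of that curvature and height zero. Integrating these Gaussian bounds gives
$$\tilde Eg(\ell-t)\le\frac{\sum_{\omega\in\Omega}|\hat g(\omega)|+O(\eta)}{\sqrt{2\pi\sigma^2r}}.$$
The sum equals $(1+\kappa)\hat g(0)$. Use (16) and $r\ge(1-2\eta)t/\mu$, and let $\eta\to0$. $\square$

### C.2 Many Fitted Classes

The next lemma shows that classes cannot gain by coordinating which respondents they fit well.

**Lemma 5.** Fix $x>0$. Let $Y_c=e^{\ell_c-t_c}$ for finitely many products $q_c$, where $\sum_c\psi(t_c)\le x$. As $\min_ct_c\to\infty$, uniformly in all other choices,
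$$Ee^{-\sum_cY_c}\ge e^{-(1+\kappa)x}-o(1).$$

*Proof.* Deleting class $c$ changes the left side by at most $\Phi_{q_c}(t_c)$. Fix a large $\Delta_0$. By Lemma 4, at cost $O(e^{-\Delta_0})+o(1)$ we may assume that every class has $\Delta\le\Delta_0$ and $r\ge t_c/(2\mu)$.

*Step 1: making the classes monotone.* Put each domain in $B$ independently with probability $\eta<1/2$. For each class, replace $q_{cd}$ by $\bar\theta_d$ on its inactive domains in $B$. Let $Y'_c$ be the resulting variable.

Fix $c$ and $B$. Write $\ell_c=U+W+W'$, where $U$ sums the active domains and $W'$ sums the replaced ones. These three parts are independent. By (18),
$$E\Big|\frac{\partial}{\partial y}\exp(-e^{U+y-t_c})\Big|\le A\psi(t_c)e^{\alpha y}.$$
Integrate between $W$ and $W+W'$, and use $Ee^{\alpha W}\le1$:
$$E|e^{-Y_c}-e^{-Y_c'}|\le A\psi(t_c)\,E|e^{\alpha W'}-1|.$$
Let $\Delta'\le\Delta_0$ be the sum of $\Delta_d$ over the replaced domains. By (13) and (17),
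$$E(e^{\alpha W'}-1)^2\le e^{A\Delta'}-2e^{-\Delta'}+1=O_{\Delta_0}(\Delta').$$
The mean of $\Delta'$ over $B$ is at most $\eta\Delta_0$. So replacing every $Y_c$ by $Y_c'$ costs $O_{\Delta_0}(\sqrt\eta)$ in total.

*Step 2: positive association.* Order the patterns of $\theta^*$ by the value of $h^*$. For a binary pair use the coordinatewise order instead. For $(\theta,q)\in\mathcal U$, all the functions $h_q$ are monotone in the same direction, by (R2) or Theorem 2.

Each such $\theta$ is also *associated*, meaning that increasing functions have nonnegative covariance. This holds for every law on a totally ordered set, and for positively correlated binary pairs. Independent products of associated laws are associated (Esary, Proschan and Walkup, 1967).

Condition on $\mathcal G=(B,X_{B^c})$ and put $\rho_c=E[1-e^{-Y'_c}\mid\mathcal G]$. The $Y_c'$ are monotone in $X_B$, all in the same direction. Hence
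$$E\big[e^{-\sum Y_c'}\mid\mathcal G\big]\ge\prod_c(1-\rho_c)\ge e^{-\sum\rho_c}-\sum_c\rho_c^2.$$
By Jensen's inequality and Lemma 4, the mean of $e^{-\sum\rho_c}$ is at least $e^{-(1+\kappa)x}-o(1)$.

*Step 3: the error term.* Suppose class $c$ has $r'$ active domains in $B$ and $r''$ outside $B$. By (18),
$$\rho_c\le\min\big\{1,\;A(1+r')^{-1/2}e^{\alpha(\ell_{c,B^c}-t_c)}\big\}.$$
Apply (18) to $\ell_{c,B^c}$ and sum over unit intervals. The sum is geometric on both sides of the point where the two entries of the minimum agree. Thus
$$E[\rho_c^2\mid B]\le A\big((1+r')(1+r'')\big)^{-1/2}e^{-\alpha t_c}.$$
Both $r'$ and $r''$ are binomial. By Cauchy–Schwarz, $E\rho_c^2\le Ae^{-\alpha t_c}/(r\sqrt\eta)=o(\psi(t_c))$. So $\sum_cE\rho_c^2=o(1)$. Now let $\eta\to0$, and then $\Delta_0\to\infty$. $\square$

### C.3 The Best Possible Gain

Let $L=\log N$. Define $t_N$ by $N\psi(t_N)=1$ and put $u_N=t_N-L$, so that $t_N=\beta L-O(\log L)$. Set
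$$\chi(\lambda)=\frac1\lambda\log\frac{\Gamma(1-\beta\lambda)}{\Gamma(1-\lambda)},$$
which extends continuously to $\lambda=0$. The calculation below is of the kind familiar from the random energy model (Derrida, 1981), and part 2 is a random coding argument.

**Lemma 6.** Fix $\lambda\in(0,\alpha)$ and $\delta,y>0$.

1. Let $S=\sum_cw_ce^{\ell_c}$, with positive weights of total at most $K+1$. Put $H=N^{\alpha-1}\sum_cw_c^\alpha$. Uniformly in $S$,
$$\tfrac1\lambda\log ES^\lambda\le u_N+\beta\log\big((1+\kappa)(H+\delta)\big)+\chi(\lambda)+o(1).$$
2. Some strictly positive LCM $F^*$ with $\lceil yN\rceil$ classes satisfies
$$-\tfrac1\lambda\log E(\bar P/F^*)^\lambda\ge u_N+\gamma\log y+\beta\log(1-\kappa)+\chi(-\lambda)-o(1).$$

*Proof.* Let $G$ be an independent standard Gumbel variable. Then $Ee^{\lambda G}=\Gamma(1-\lambda)$ and
$$\Pr\{\log S+G\le u\}=E\exp(-Se^{-u}).$$
The variable $\beta G$ has distribution function $\exp(-e^{-\alpha v})$.

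*Part 1.* Put $u=u_N+\beta\log((1+\kappa)(H+\delta))$, $T=\log S+G-u$ and $t_c=u+v-\log w_c$. Then
$$\sum_c\psi(t_c)=\frac{e^{-\alpha v}N^{\alpha-1}}{(1+\kappa)(H+\delta)}\sum_cw_c^\alpha\sqrt{t_N/t_c}.$$
For $v$ bounded below, all $t_c\ge\gamma L/2$. If $w_c\le L/N$, then $t_N/t_c\le1+o(1)$. The other classes contribute $O(L^{\alpha-1})=o(1)$ to $H$. Hence
$$\sum_c\psi(t_c)\le(1+o(1))\,e^{-\alpha v}/(1+\kappa).$$
Lemma 5 gives $\Pr\{T>v\}\le\Pr\{\beta G>v\}+o(1)$ for each $v$. Lemma 4 gives $\Pr\{T>v\}\le\sum_c\Phi_{q_c}(t_c)\le2e^{-\alpha v}$ for all $v\ge0$. Dominated convergence yields $Ee^{\lambda T}\le\Gamma(1-\beta\lambda)+o(1)$, which is the claim.

*Part 2.* Put $C=\lceil yN\rceil$ and $r=\lfloor t_N/\mu\rfloor$. Divide the domains within $J^{-\varepsilon}$ of $\theta^*$ into $r$ groups of nearly equal size. Independently for each of the $C$ classes, choose one domain uniformly from each group. Use $q^*$ on the chosen domains and the true margins elsewhere. Give the classes equal weights, and let $S=F^*/\bar P$.

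By Hoeffding's inequality, except with probability $\exp(-J^{\varepsilon/4})$, the pattern frequencies of $X$ in every group are within $J^{-\varepsilon/3}$ of $\theta^*$. Given such an $X$, the scores $\ell_c$ are independent. Since $r=O(\log J)$, they satisfy
$$E[1-\exp(-e^{\ell_c-t})\mid X]\ge(1-o(1))\Phi^*(t),$$
where $\Phi^*$ is $\Phi$ for a sum $\ell^*$ of $r$ independent copies of $h^*$ under $\theta^*$.

We now use the local limit theorems (Durrett, 2019, Section 3.5). For $t=r\mu+o(\sqrt r)$, the quantity $\sqrt{2\pi\sigma^2r}\,\tilde Eg(\ell^*-t)$ is $\int g+o(1)$ in the nonlattice case. For span $b$ it is $b\sum_mg(v+mb)+o(1)$ for some $v$. By Poisson summation, both are at least $(1-\kappa)\hat g(0)-o(1)$. So $\Phi^*(t)\ge(1-\kappa-o(1))\psi(t)$.

Put $u=u_N+\gamma\log y+\beta\log(1-\kappa)$ and $T=\log S+G-u$. Taking $t=u+v+\log C$ gives, for $|v|\le L^{1/3}$,
$$\Pr\{T\le v\}\le\exp\big(-(1-o(1))e^{-\alpha v}\big)+\exp(-J^{\varepsilon/4}).$$
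Also $\log S\ge-O(L)$ always, so $Ee^{-2\lambda T}\le e^{O(L)}$. By Cauchy–Schwarz, the event $T<-L^{1/3}$ contributes $o(1)$ to $Ee^{-\lambda T}$. Therefore $Ee^{-\lambda T}\le\Gamma(1+\beta\lambda)+o(1)$. Some realization of the classes achieves this average bound. $\square$

*Proof of Theorem 3.* Fix small $\lambda,\eta,\delta$ and take $F$ from Lemma 1. Assign each of its $\hat C$ classes to the nearest $\bar P_k$. Suppose $y_kN$ classes, of total weight $W_k$, are assigned to $k$. By (13) and separation, the classes assigned elsewhere contribute $o(1)$ to $E_k(F/\bar P_k)^{2\lambda}$. For the remaining terms, including the $K+1$ extra ones, Hölder's inequality gives
$$H\le W_k^{\alpha_k}y_k^{1-\alpha_k}+o(1).$$

Let $F'=\sum_k\pi_kF_k^*$, where $F_k^*$ comes from Lemma 6 with $y=\pi_k\gamma_k$. It has $\bar\gamma N+O(1)$ classes. Cauchy–Schwarz and both parts of Lemma 6, used with $2\lambda$, give
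$$\tfrac1\lambda\log E_k(F/F')^\lambda\le\beta_k\log\frac{(1+\kappa_k)(W_k^{\alpha_k}y_k^{1-\alpha_k}+2\delta)}{1-\kappa_k}-\log\pi_k-\gamma_k\log(\pi_k\gamma_k)+O(\lambda)+o(1).$$
Insert this in (5), and let $\lambda,\eta,\delta$ tend to zero slowly. The $y_k$ are bounded by Theorem 1. Every limit point, with $y=\sum_ky_k$, therefore satisfies
$$y-\bar\gamma\le\tau+\sum_k\pi_k\log\frac{W_k}{\pi_k}+\sum_k\pi_k\gamma_k\log\frac{y_k}{\pi_k\gamma_k}\le\tau+\bar\gamma\log\frac y{\bar\gamma}.$$
The last step is Jensen's inequality, with $\sum W_k\le1$. Since $z=y/\bar\gamma$, the theorem follows. $\square$

## Appendix D: Regular Tables

### D.1 Binary Pairs

Let $\nu^*$ be $\theta$ with $\theta_{00}$ and $\theta_{11}$ exchanged. A similar exchange is extremal for the two-point logarithmic Sobolev inequality (Diaconis and Saloff-Coste, 1996). If $c>0$ is the covariance of the two items, direct calculation gives
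$$\log\frac{\nu^*}\theta=(x_1+x_2-1)\log\frac{\theta_{00}}{\theta_{11}},\qquad h^*=(x_1+x_2-1)\log\frac{\theta_{00}-c}{\theta_{11}-c}.$$
The second logarithm has absolute value $b$. For now let $\beta>1$ denote the ratio of the second logarithm to the first, and define $\alpha,\gamma$ from it. Then $\nu^*=\theta e^{\alpha h^*}$, and $\nu^*$ achieves the ratio $\beta$ in (2).

It remains to show that $M(q)=Ee^{\alpha h_q}$ has maximum $1$, attained only at $\bar\theta$ and $q^*$, and nondegenerate at $\bar\theta$. By (3) and (4), this gives the formula and (R1).

The maximum is interior. Write $(q_j/\theta_j)^\alpha\propto e^{y_jx_j}$, and put
$$T_1(y)=\log\frac{E[e^{yx_2}\mid x_1=1]}{E[e^{yx_2}\mid x_1=0]},$$
with $T_2$ defined symmetrically. Then $\partial M/\partial y_1$ is a smooth positive multiple of $T_1(y_2)-\gamma y_1$, and likewise for $y_2$. Maximize over $y_2$. The derivative of the resulting profile is a smooth positive multiple of $T(y)-y$, where
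$$T(y)=T_1\big(T_2(y)/\gamma\big)/\gamma.$$

We count fixed points with the Schwarzian derivative, as in Singer (1978). Each $T_j$ is the logarithm of a Möbius function of $e^y$, and $0<T_j'<1$. Its Schwarzian is therefore $(T_j'^2-1)/2<0$. Negativity is preserved under composition, and it means that $(T')^{-1/2}$ is strictly convex. So $T'=1$ at no more than two points.

Both $\bar\theta$ and $q^*$ are critical points with $M=1$. By Rolle's theorem, the profile has a third critical point between them. Hence $T$ has exactly three fixed points, and $T'\neq1$ at each. Since $T$ is bounded, $T(y)-y$ has signs $+,-,+,-$. The two outer points are thus the only maxima, and both are nondegenerate. $\square$

### D.2 Other Tables

Now let $p_0=\sum_j(Q_j-1)\ge3$, the sum being over the items of the table.

*Claim 1: $\beta_0<\beta$ almost everywhere.*

Let $(\xi_j)$ attain $\beta_0$ and put $\xi=\sum_j\xi_j$, so that $E[\xi\mid x_j]=\beta_0\xi_j$. For $\nu=\theta(1+t\xi)$,
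$$\sum_jD(\nu_j\|\theta_j)-\beta_0D(\nu\|\theta)=\frac{\beta_0t^3}6\Big[E\xi^3-\beta_0^2\sum_jE\xi_j^3\Big]+O(t^4).$$
It suffices that the bracket be nonzero. The maximizers $(\xi_j)$ depend only on the two-way margins. If one has three nonzero components, the bracket is a nonconstant affine function of $\theta$ with those margins fixed: perturb the corresponding three-way interaction. By Fubini's theorem its zeros form a null set.

Otherwise, since $\beta_0>1$ almost everywhere, exactly two components are nonzero. They are the leading canonical variables $\xi_1,\xi_2$ of a two-way margin, with correlation $\rho=\beta_0-1\in(0,1)$. The bracket equals
$$\rho(1-\rho)(E\xi_1^3+E\xi_2^3).$$
If both items are binary, their absolute skewnesses differ for almost all margins. If $Q_1\ge3$, then $E\xi_1^3$ is a nonconstant polynomial on a connected unit sphere. So the bracket vanishes on a null set of pairs of unit vectors. Given the one-way margins, Lebesgue measure on the matrix of correlations between orthonormal bases is invariant under orthogonal maps on each side. Its leading singular pair therefore avoids that null set almost everywhere. This proves Claim 1.

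As $\nu\to\theta$, the ratio in (2) has upper limit $\beta_0$. So when $\beta_0<\beta$, a maximizer $\nu$ exists. Write $\nu=\theta s$, where $s=\prod_js_j$ and $s_j=(\nu_j/\theta_j)^\alpha$. Taking margins gives
$$s_j^\gamma=E\Big[\prod_{i\ne j}s_i\,\Big|\,x_j\Big],\qquad Es_j^\beta=1.\tag{19}$$
Let $\mathcal J$ be the set of items with nonconstant $s_j$. By (19), $|\mathcal J|\ge2$, and we assume $1,2\in\mathcal J$. If $|\mathcal J|=2$, then $\gamma<1$. This is because averaging strictly reduces oscillation, so $\gamma\operatorname{osc}\log s_1<\operatorname{osc}\log s_2$, and symmetrically.

*Claim 2: the maximizer is unique almost everywhere.*

At a maximizer $\nu$, the gradient in $\theta$ of the ratio in (2) is
$$\Big(\beta s-\sum_js_j^\beta\Big)\Big/D(\nu\|\theta).\tag{20}$$
A function on a line has only countably many points at which two smooth functions of different slopes touch it from below. Indeed, each such point is a strict local minimum after subtracting a line of rational slope. By Fubini's theorem, for almost every $\theta$, any two maximizers $\nu,\nu'$ give the same function (20) up to an additive constant.

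Take mixed differences of (20) in items $1$ and $2$. This shows that $\prod_{j\ge3}s_j$ and $\prod_{j\ge3}s_j'$ are proportional, so $s_j=s_j'$ for $j\ge3$. If $|\mathcal J|\ge3$, varying the pair of items finishes the proof.

If $|\mathcal J|=2$, the same differences give $s_j'=a_js_j+b_j$ for $j=1,2$, with $a_1a_2=D(\nu'\|\theta)/D(\nu\|\theta)$. Substituting into (20) shows that
$$f(y)=(a_1y+b_1)^\beta-a_1a_2y^\beta-\beta a_1b_2y$$
is constant on the values of $s_1$. By (19), its derivative vanishes at those values. There are at least two of them, so Rolle's theorem gives two zeros of $f''$. Thus $(a_1+b_1/y)^{\gamma-1}$ takes the same value twice. As $\gamma\ne1$, we get $b_1=0$, and then $s_1'=s_1$. Similarly $s_2'=s_2$. This proves Claim 2.

*Claim 3: (R2) holds almost everywhere.*

Call a function *additive* if it is a sum of functions of single items. Modulo constants, additive functions form a space of dimension $p_0$. If (R2) fails, $\log s$ lies in one of countably many hyperplanes of that space.

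For additive $g$, put $Z=E_\theta e^g$ and $\nu=\theta e^g/Z$. A maximizer solves
$$\sum_j\log(\nu_j/\theta_j)-\beta\log(\nu/\theta)=0.\tag{21}$$
This is a system of $p_0+1$ equations in $(\theta,g,\beta)$. With $g=\log s$ we also have $\log Z=0$. We use the following consequence of the implicit function theorem. If $(g,\beta)$ ranges over a space of dimension $e$, the solutions at which the differential in $\theta$ has rank above $e$ project to a null set of tables.

Consider a linear relation among the $\theta$-differentials of (21) and $\log Z$. A functional on additive functions is given by signed measures $\phi_j\nu_j$ on the levels of each item, with a common total mass. Differentiating shows that the relation has the form
$$sU=W,\qquad U=\text{const}+\sum_j\phi_j,\qquad W=\text{const}+\sum_j\phi_js_j^\beta.$$
Mixed differences in items $1,2$ show that $\phi_j$ is constant for $j\ge3$.

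If $|\mathcal J|\ge3$, it follows that $U$ is constant. Since $s$ is not additive, $U=W=0$. Then $\phi_j=0$ for $j\in\mathcal J$, the common mass is zero, and the relation is trivial.

If $|\mathcal J|=2$, the mixed differences give $U=a_1/s_1+a_2/s_2$ and $W=a_1s_2+a_2s_1$. Write $\phi_j=a_j/s_j+b_j$ for $j=1,2$. Equality of the total masses fixes the constants in $W$, giving
$$\phi_1s_1^\beta=a_2s_1+b_2,\qquad\phi_2s_2^\beta=a_1s_2+b_1.$$
So the function $b_1y^\beta+a_1y^\gamma-a_2y-b_2$ vanishes at every value of $s_1$ and of $1/s_2$. Its four coefficients determine the relation, and its four exponents are distinct. Let $m\ge2$ be the number of distinct values involved. By Descartes' rule for real exponents, the relations form a space of dimension at most $\max\{0,4-m\}$.

If $|\mathcal J|\ge3$ or $m\ge4$, then (21) has rank $p_0+1$. With $g$ restricted to a hyperplane, $(g,\beta)$ has only $p_0$ dimensions. These tables form a null set.

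If $m\in\{2,3\}$, then $g=\log s$ is determined by the ratios of the $m$ values and finitely many discrete choices. So $(g,\beta)$ has at most $m$ dimensions. The $p_0+2$ equations have rank at least $p_0+m-2\ge m+1$. These tables also form a null set.

This proves Claim 3 and completes the proof of Theorem 2. $\square$
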